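\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{auxlemma}{Lemma}
\renewcommand{\theauxlemma}{A.\arabic{auxlemma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ord}{\operatorname{ord}}

\begin{document}

\title{Reconstruction of Binary Functions and Shapes from Low Frequencies in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mao proved that a periodic binary sequence with $2d$ jumps is recovered from its Fourier coefficients of order at most $d$ by a linear program with box constraints. For images he gave a geometric condition that is only necessary. We extend his theorem to every dimension. As a consequence, binary functions on grids of side $N$ can be recovered by this program from a vanishing fraction of their Fourier coefficients, taken at the lowest frequencies, if and only if the largest number of jumps per unit length along a rational line is $o(N)$. For an image with at most $K$ jumps per unit length and perimeter $P$, frequencies up to $K/2+O((NP)^{1/3})$ suffice. For every planar convex shape, frequencies up to $O(\sqrt N)$ suffice. Both planar bounds are of optimal order.
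\end{abstract}

\section{Introduction}

This paper concerns the recovery of a binary function, such as a black and white image, from the low frequency part of its discrete Fourier transform. Mao \cite{Mao} proposed to replace the binary constraint by $0\le u\le 1$. His main theorem \cite[Theorem II.5]{Mao} settles the one-dimensional case: the relaxation is exact precisely when the cutoff frequency is at least half the number of jumps. In two dimensions he showed that the cutoff must be at least half an average number of zero-crossings along parallel lines, and he noted the lack of a sufficient condition \cite[Section II-D]{Mao}. We give such a condition in all dimensions.

\subsection{Main results}

Let $u_0$ be a binary function on a periodic grid with $N^h$ points, and consider the problem
\[
(\mathrm{LP}_d):\quad\text{find}\quad u\quad\text{s.t.}\quad \hat u(k)=\hat u_0(k)\ \text{ for }|k|\le d,\quad 0\le u\le1 .
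\]
Let $d(u_0)$ be the least $d\ge0$ for which $u_0$ is the only solution. Let $K$ be the largest number of jumps of $u_0$ per unit length along a rational line, with the period as the unit. The constants $C$ below depend only on $h$.

\begin{itemize}
\item In every dimension,
\[
\max\{K/2,\,W\}\le d(u_0)\le K/2+CW .
\]
Here $W$ is the bandwidth needed to match the signs of $2u_0-1$ \emph{weakly}, with zeros allowed, on each rational flat of dimension at least two separately. For $h=1$ we have $W=0$, and this is Mao's theorem. See Theorem \ref{main}.

\item The quantity $W$ can be bounded by counting. This gives
\[
K/2\le d(u_0)\le CN(K/N)^{1/(h+1)},
\]
and $d(u_0)\le K/2+C(NP)^{1/3}$ for a planar image with $P$ boundary edges. The exponents $1/(h+1)$ and $1/3$ are optimal for $h\geq2$ and $h=2$ respectively. See Theorems \ref{crossing} and \ref{sharp}.

\item A convex shape satisfies $d(u_0)\le CN^{1-1/h}$ for $h\geq 2$, without any assumption on smoothness or width. In the plane the worst case has order exactly $\sqrt N$. Thus order $N$ of the $N^2$ coefficients are always enough, and are sometimes needed. See Theorems \ref{convex} and \ref{sharp}.
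\end{itemize}

\subsection{Related works}

The continuous counterpart of Mao's theorem, for unions of arcs, is discussed in \cite{DKP}. In two dimensions, Ongie and Jacob \cite{OJ} and Ongie, Biswas and Jacob \cite{OBJ} recover piecewise constant functions on the continuous torus whose edges are assumed to lie in the zero set of a trigonometric polynomial of low degree. We make no such assumption. Our task is to produce a suitable polynomial from the geometry of the image.

Levinson, Markel and Triantafillou \cite{LM,LMT} and Levinson and Viviano \cite{LV} prove uniqueness among binary or integer arrays. Their results need no spatial structure, but they depend on the factorization of the side lengths, and the inversion is an integer problem. Our results hold for every $N$ and give uniqueness among all arrays with values in $[0,1]$, so the inversion is a linear program.

The closest work in method is that of Cohen \cite{Cohen} on the fractal uncertainty principle. Using the bound of Ruppert and of Beukers and Smyth \cite{BS} for roots of unity on curves, he finds for every nonempty $S\subset(\Z/N\Z)^2$ a multiplier of degree $O(|S|^{1/2})$ that cuts $S$ down to a nonempty subset of a line. Mart\'inez \cite{Martinez} extended the arithmetic bound to all dimensions, and we use his theorem. The higher-dimensional form of Cohen's problem is the subject of a recent preprint of Li and Zhang \cite{LZ}, which also refers to \cite{Martinez}. No priority is claimed here for the idea of localizing to a coset of a subtorus. The form we need, Lemma \ref{local}, has a degree independent of $|S|$, because our $S$ may be the whole grid. We prove it with multiplier ideals and the usual perturbation of log canonical centers \cite{AS,Laz}; see \cite{EL} for another use of multiplier ideals in interpolation.

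The distinction between weak and strict sign representation, and the removal of a few wrong signs by multiplication with a square, are taken from Aspnes, Beigel, Furst and Rudich \cite{ABFR}.

\subsection{Notations and conventions}

Let $\T^h=\R^h/\Z^h$. Signals are defined on the grid $G=(\frac1N\Z/\Z)^h\subset\T^h$, where $N\ge2$ is any integer, and
\[
\hat u(k)=\sum_{x\in G}u(x)e^{-2\pi i\langle k,x\rangle},\qquad k\in\Z^h .
\]
The norm $|k|$ is Euclidean. The \emph{bandwidth} of a trigonometric polynomial is the largest norm of a frequency occurring in it. For $u_0:G\to\{0,1\}$ we write $\sigma=2u_0-1$. The letters $C,c$ denote positive constants that depend only on $h$ and may change from line to line, and $\asymp$ means equality up to such factors. The zero set of a polynomial or ideal is written $Z(\cdot)$.

\subsection{Contents}

Section \ref{theory} states the results, and Section \ref{conclusion} describes what remains open. Proofs that do not follow at once from the discussion are in the Appendix.

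\section{Theory}\label{theory}

\subsection{General reconstruction theory}

We start from the following instance of linear programming duality.

\begin{lemma}[{\cite[Theorems II.1 and II.3]{Mao}}]\label{dual}
The following are equivalent.
\begin{enumerate}
\item $d(u_0)\le d$.
\item No nonzero $v:G\to\R$ has both $\sigma v\ge0$ and $\hat v(k)=0$ for all $|k|\le d$.
\item Some real trigonometric polynomial $p$ of bandwidth at most $d$ has $\sigma p>0$ on $G$.
\end{enumerate}
\end{lemma}

We call such a $p$ a \emph{certificate}. Multiplying certificates shows that $d(\cdot)$ is subadditive under addition of binary functions modulo $2$.

For $a\in G$ and a primitive vector $e\in\Z^h$, let $J(a,e)$ be the number of jumps of the cyclic sequence $u_0(a+ne/N)$, $n\in\Z/N\Z$. The closed line carrying this sequence has length $|e|$, and we put
\[
K=K(u_0)=\max_{a,e}\frac{J(a,e)}{|e|}\le N .
\]
This is a discrete version of Mao's directional number of zero-crossings, with a maximum in place of his average over parallel lines. The change is necessary. For even $N$, an image consisting of one alternating row on a blank background has on average at most one jump per line in each direction, yet that row alone forces $d(u_0)\ge N/2$.

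The \emph{perimeter} $P=P(u_0)$ is the total number of jumps along all grid lines parallel to the axes.

\subsection{Reconstruction from the low frequency measurements in every dimension}

A \emph{flat} is a set $T=a+L\pmod{\Z^h}$, where $a\in G$ and $L\subset\R^h$ is a subspace spanned by integer vectors. Put $\Lambda=L\cap\Z^h$, and let $\Lambda^*\subset L$ be the dual lattice. Then $T\cong L/\Lambda$ and $T\cap G=a+\frac1N\Lambda$. A trigonometric polynomial \emph{on $T$} of bandwidth at most $b$ is a function
\[
p(a+x)=\sum_{\xi\in\Lambda^*,\ |\xi|\le b}c_\xi e^{2\pi i\langle\xi,x\rangle},\qquad x\in L .
\]
Let $w_T$ be the least bandwidth of a real trigonometric polynomial $p\not\equiv0$ on $T$ with $\sigma p\ge0$ on $T\cap G$. Such a $p$ may vanish at any number of grid points. Define
\[
W=W(u_0)=\sup_{\dim T\ge2}w_T ,
\]
with $W=0$ when $h=1$. When $h=2$, the only flat involved is $\T^2$.

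\begin{theorem}\label{main}
For all $h\ge1$ and $N\ge2$, every binary function $u_0$ on $G$ satisfies
\[
\max\{K/2,\,W\}\le d(u_0)\le K/2+CW .
\]
\end{theorem}

The upper bound says that unrelated weak sign representations, one on each flat, imply a single certificate that is strictly correct at every grid point. It rests on the next lemma, which is applied to the support of a vector $v$ as in Lemma \ref{dual}.

\begin{lemma}\label{local}
Let $S\subset G$ be nonempty and $t\ge1$. There are a flat $T$ and a trigonometric polynomial $Q\ge0$ on $\T^h$, of bandwidth at most $Ct$, with the following properties.
\begin{enumerate}
\item[(a)] The set $S'=\{x\in S:Q(x)>0\}$ is nonempty and contained in $T$.
\item[(b)] Every real trigonometric polynomial on $T$ of bandwidth $b$ extends to a real one on $\T^h$ of bandwidth at most $b+Ct$.
\item[(c)] A real trigonometric polynomial on $T$ of bandwidth at most $t$ that vanishes on $S'$ vanishes on $T$.
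\end{enumerate}
\end{lemma}

\subsection{Reconstruction of binary signals with few zero-crossings}

Theorem \ref{main} is useful because an approximate sign representation is enough to bound $w_T$.

\begin{lemma}\label{errors}
Let $T$ be a flat of dimension $j\ge1$. Suppose that a real trigonometric polynomial $p$ on $T$ of bandwidth at most $b$ satisfies $\sigma p>0$ at all but $m$ points of $T\cap G$. Then $w_T\le b+Cm^{1/j}$.
\end{lemma}

Taking for $p$ a blurred copy of $\sigma$ leads to purely geometric conditions.

\begin{theorem}\label{crossing}
Every flat of dimension $j\ge1$ has $w_T\le CN(K/N)^{1/(j+1)}$, and
\begin{equation}\label{Kbound}
K/2\le d(u_0)\le CN(K/N)^{1/(h+1)} .
\end{equation}
If $h=2$, then also
\begin{equation}\label{Pbound}
d(u_0)\le K/2+C(NP)^{1/3}.
\end{equation}
\end{theorem}

The problem $(\mathrm{LP}_d)$ uses $\asymp\min\{1+d,N\}^h$ coefficients. So the first two statements below follow from Theorem \ref{crossing}. The third follows from Theorem \ref{main} and Lemma \ref{errors}.

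\begin{corollary}
\begin{enumerate}
\item Fix $h$ and let $N\to\infty$. A sequence of binary functions can be recovered by $(\mathrm{LP}_d)$ from $o(N^h)$ coefficients if and only if $K=o(N)$.
\item For planar images with $K^3/(NP)\to\infty$, the one-dimensional formula is asymptotically exact: $d(u_0)=(1+o(1))K/2$.
\item If two planar binary images $u_0,u_1$ differ in $m$ pixels, then $d(u_0)\le K(u_0)/2+C(d(u_1)+\sqrt m)$.
\end{enumerate}
\end{corollary}

\subsection{Reconstruction of convex shapes}

A convex shape has $K\le C$, so \eqref{Kbound} gives the cutoff $CN^{h/(h+1)}$. Convexity allows a smaller one.

\begin{theorem}\label{convex}
Let $h\ge2$, and let $u_0$ be the restriction to $G$ of the indicator function of a convex subset of $[0,1)^h$. Then $d(u_0)\le CN^{1-1/h}$.
\end{theorem}

The number of measurements is thus $O(N^{h-1})$. For a fixed convex body this is the order of the perimeter, as it is in one dimension. A shape formed from $r$ convex sets by unions, intersections and complements is a sum modulo $2$ of at most $2^r$ convex sets, so it obeys the same bound with a factor $2^r$.

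\subsection{Optimality of the bounds}

\begin{theorem}\label{sharp}
Let $h\ge2$, and let $N$ be large enough in terms of $h$.
\begin{enumerate}
\item For an integer $1\le\ell\le N/8$, put $M=\lfloor(\ell N^h)^{1/(h+1)}\rfloor$. There is a binary function with
\[
P\le C\ell N^{h-1},\qquad K\le C(\ell+\sqrt M),\qquad d(u_0)\ge cM .
\]
\item There is a convex shape with $d(u_0)\ge cN^{h/(h+2)}$.
\end{enumerate}
\end{theorem}

For $\ell\ge\sqrt N$, the first example has $K\le C\ell$, so it attains the upper bound in \eqref{Kbound} up to a constant, and $K\asymp\ell$. For $h=2$ and any $\ell=o(N)$, it has $d(u_0)\asymp(NP)^{1/3}$ while $K=o(d(u_0))$. Hence the second term of \eqref{Pbound} cannot be reduced. For $h=2$ the second example matches Theorem \ref{convex}. In particular, a bounded number of zero-crossings per unit length does not give a cutoff independent of $N$, even for convex shapes.

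\section{Conclusion}\label{conclusion}

The relation between jumps and cutoff frequency extends to all dimensions with one additional term, and in the plane we have found the worst-case size of that term for given perimeter and for convex shapes. The linear program is unchanged.

Some questions are not settled here. For convex shapes with $h\ge3$, the exponent is only known to lie between $h/(h+2)$ and $1-1/h$. We have not shown that \eqref{Kbound} is attained when $K$ is bounded. Finally, the constants are large and the results concern exact data. The robustness theorem of \cite{Mao} gives a positive noise tolerance for each recovered image, but we prove no lower bound on it.

\appendix[Proofs]

\subsection{Localization to a flat}

We use the following standard material. A \emph{weight} is a finite formal product $\fc=\prod\fa_i^{\lambda_i}$ with positive rational exponents, where each $\fa_i$ is a nonzero ideal of $\CC[z_1,\dots,z_h]$, given with generators of degree at most $t_i$. Its degree is $\deg\fc=\sum\lambda_it_i$.

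Let $E$ be a prime divisor on a smooth variety with a proper birational morphism to $\CC^h$. Write $Z_E$ for its image, which is closed and irreducible, and $A_E$ for one plus the order of the Jacobian along $E$. Put $\ord_E\fc=\sum\lambda_i\ord_E\fa_i$ and
\[
\cN(\fc)=\bigcup_{\ord_E\fc\ge A_E}Z_E,\qquad
\cN^+(\fc)=\bigcup_{\ord_E\fc> A_E}Z_E .
\]
\begin{itemize}
\item[(F1)] Both unions can be restricted to finitely many divisors on one log resolution of $\prod\fa_i$, the same for all exponents \cite[Section 2.3]{KM}.

\item[(F2)] $\cN(\fc)$ is the common zero set of polynomials of degree at most $\lfloor\deg\fc\rfloor$.

Indeed, write $\fc=\mathfrak b^{1/m}$ with $m\ge2$. Then $\cN(\fc)$ is the zero set of the multiplier ideal of $\fc$, which equals that of $\frac1m\operatorname{div}f$ for a general linear combination $f$ of the generators of $\mathfrak b$ \cite[Section 9.2]{Laz}. For an effective $\mathbb Q$-divisor $D$ on $\mathbb P^h$, the sheaf $\mathcal J(D)\otimes\mathcal O(\lfloor\deg D\rfloor)$ is globally generated \cite[Proposition 9.4.26]{Laz}.

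\item[(F3)] There is a constant $\kappa_0=\kappa_0(h)$ with the following property \cite[Theorem 3.4 of the arXiv version]{Martinez}. Let $V\subset(\CC^*)^h$ be an irreducible component of a set defined by polynomials of degree at most $\tau$. Suppose that $V$ is not a torsion coset, that is, a translate of a subtorus by a point of finite order. Then some polynomial of degree at most $\kappa_0\tau$ vanishes at all points of finite order in $V$, but not on all of $V$.
\end{itemize}

Let $V\subset\CC^h$ be irreducible and $\emptyset\ne S\subset V$. We say that $V$ is \emph{defined in degree $\tau$ near $S$} if it agrees, on a Zariski open neighborhood of $S$, with the common zero set $X$ of some polynomials of degree at most $\tau$. In that case $V$ is an irreducible component of $X$.

\begin{auxlemma}\label{irred}
Let $X\subsetneq\CC^h$ be defined by polynomials of degree at most an integer $t$, and let $S\subset X$ be finite and nonempty. There are an irreducible $V\subset X$ and a polynomial $q$ of degree at most $ht$ such that $S\setminus Z(q)$ is a nonempty subset of $V$, and $V$ is defined in degree $ht$ near $S\setminus Z(q)$.
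\end{auxlemma}

\begin{proof}
Call a weight $\fc$ admissible if the zero sets of its factors lie in $X$ and
\[
\deg\fc<ht+1,\qquad S\subset\cN(\fc),\qquad S_\fc:=S\setminus\cN^+(\fc)\ne\emptyset .
\]
Let $\fa$ be generated by the given equations of $X$. Blowing up a point of $S$ gives a divisor with $A_E=h$ and $\ord_E\fa\ge1$, so $S\subset\cN(\fa^h)$. By (F1) there is a least $\lambda\in(0,h]$ with $S\subset\cN(\fa^\lambda)$. It is rational, and by its minimality $S\not\subset\cN^+(\fa^\lambda)$. Thus admissible weights exist.

Choose an admissible $\fc$ with $|S_\fc|$ minimal, and take $a\in S_\fc$. There is a divisor $E$ with $a\in Z_E$ and $\ord_E\fc=A_E$. Put $V=Z_E$. Some factor of $\fc$ has positive order along $E$, so $V\subset X$. Let $\fp$ be the ideal of $V$. Then $\ord_E\fp\ge1$, whereas $\ord_{E'}\fp=0$ whenever $Z_{E'}\not\subset V$. Hence for every rational $\epsilon>0$,
\[
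\cN^+(\fc\fp^\epsilon)=\cN^+(\fc)\cup V .
\]
Fix $\epsilon$ so small that $\deg(\fc\fp^\epsilon)<ht+1$. If $S_\fc\not\subset V$, then $\fc\fp^\epsilon$ is admissible with the smaller set $S_\fc\setminus V$. Therefore $S_\fc\subset V$.

For a sufficiently small rational $\eta>0$, (F1) and the inequality $\eta A_E\le\epsilon$ give
\[
\cN(\fc^{1-\eta})=\cN^+(\fc),\qquad
\cN(\fc^{1-\eta}\fp^\epsilon)=\cN^+(\fc)\cup V .
\]
By (F2), both sets are defined by polynomials of degree at most $ht$. Choose an equation $q$ of the first set with $q(a)\ne0$. Then $a\in S\setminus Z(q)\subset S_\fc\subset V$, and the second set agrees with $V$ outside $Z(q)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{local}]
Embed $\T^h$ in $(\CC^*)^h$ by $z_j=e^{2\pi ix_j}$. The points of $G$ then have finite order. Fix an integer $\kappa\ge\max\{\kappa_0,2h(h+1)\}$.

We construct nonempty sets $S_n$ and irreducible varieties $V_n\supset S_n$ defined in degree $t_n$ near $S_n$. Begin with $S_0=S$, $V_0=\CC^h$ and $t_0=\lceil t\rceil$. Let $X_n$ be the zero set that agrees with $V_n$ near $S_n$.

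Suppose that some polynomial $g$ of degree at most $\kappa t_n$ vanishes on $S_n$ but not on $V_n$. Apply Lemma \ref{irred} to $S_n\subset X_n\cap Z(g)$. It gives $V_{n+1}$ and $q_n$, and we put
\[
S_{n+1}=S_n\setminus Z(q_n),\qquad t_{n+1}=h\kappa t_n .
\]
The irreducible variety $V_{n+1}$ meets the open set on which $X_n$ and $V_n$ agree. So $V_{n+1}\subset V_n\cap Z(g)$, and the dimension drops.

After at most $h$ steps the construction stops at a triple $(S',V,\tau)$ with $t\le\tau\le Ct$, and
\begin{equation}\label{dense}
\text{every polynomial of degree at most $\kappa\tau$ vanishing on $S'$ vanishes on $V$.}
\end{equation}
By (F3), $V\cap(\CC^*)^h$ is a torsion coset. Hence $T=V\cap\T^h$ is a flat $a+L$, with $a\in S'$. The function $Q=|\prod_nq_n|^2$ has bandwidth at most $Ct$ and satisfies (a).

Let $\Gamma=L^\perp\cap\Z^h$, and let $L'\supset L$ be the orthogonal complement of $\{\gamma\in\Gamma:|\gamma|\le2\tau\}$. We claim that $L'=L$. On $\T^h$, a polynomial of degree at most $\tau$ has the form $\sum_{|k|\le\tau}c_ke^{2\pi i\langle k,x-a\rangle}$. If it vanishes on $a+L$, the $c_k$ sum to zero over each class modulo $\Gamma$. Two exponents in one class differ by a vector orthogonal to $L'$, so the polynomial also vanishes on $a+L'$. Since $V$ is defined in degree $\tau$ near $a$, the claim follows.

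Thus $L^\perp$ has a basis of vectors of $\Gamma$ of length at most $2\tau$. By rounding coordinates, every point of $L^\perp$ is within $h\tau$ of $\Gamma$. Since $\Lambda$ is a direct summand of $\Z^h$, each $\xi\in\Lambda^*$ is the orthogonal projection onto $L$ of some $k\in\Z^h$. Subtracting an element of $\Gamma$, we may assume $|k-\xi|\le h\tau$. Replacing each $\xi$ by this $k$ and taking the real part proves (b), with bandwidth at most $b+h\tau$.

For (c), the extension has bandwidth at most $(h+1)\tau$. Its product with $(z_1\cdots z_h)^{(h+1)\tau}$ is a polynomial of degree at most $2h(h+1)\tau\le\kappa\tau$, so \eqref{dense} applies.
\end{proof}

\subsection{The general bounds}

\begin{proof}[Proof of Theorem \ref{main}]
Let $p$ be a certificate of bandwidth at most $d$. Restriction to a flat projects the frequencies orthogonally, so $w_T\le d$ for all $T$. The function $r\mapsto p(a+re)$ is a nonzero trigonometric polynomial of degree at most $d|e|$ with at least $J(a,e)$ zeros per period. Hence $J(a,e)\le2d|e|$. This proves the lower bound.

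Consider a one-dimensional flat $T=a+\R e$. The number $J=J(a,e)$ is even. Let $r_1,\dots,r_J$ be the parameters of the midpoints of the jumps. For one choice of sign,
\begin{equation}\label{line}
p(a+re)=\pm\prod_{n=1}^{J}\sin\pi(r-r_n)
\end{equation}
satisfies $\sigma p>0$ on $T\cap G$. Its bandwidth on $T$ is $J/(2|e|)\le K/2$. This is Mao's certificate, and it proves the theorem for $h=1$.

Let $h\ge2$. If $u_0$ is constant, then $d(u_0)=0$. Otherwise $W\ge w_{\T^h}\ge1$. Take any $v\ne0$ with $\sigma v\ge0$, and apply Lemma \ref{local} to its support with $t=W$. Choose $p$ on the resulting flat $T$ as follows.
\begin{itemize}
\item If $T$ is a point, $p$ is the value of $\sigma$ there.
\item If $\dim T=1$, $p$ is given by \eqref{line}.
\item If $\dim T\ge2$, $p$ is a polynomial attaining $w_T\le W$.
\end{itemize}
In each case $\sigma p\ge0$ on $S'$, and $p$ is nonzero somewhere on $S'$. In the last case this uses (c). Let $\tilde p$ be the extension from (b). Then
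\[
\sum_{x\in G}v(x)Q(x)\tilde p(x)=\sum_{x\in S'}|v(x)|\,Q(x)\,|p(x)|>0 .
\]
The bandwidth of $Q\tilde p$ is at most $K/2+CW$. So $\hat v(k)\ne0$ for some $|k|\le K/2+CW$, and Lemma \ref{dual} completes the proof.
\end{proof}

In the next two proofs, $e_1,\dots,e_j$ is a reduced basis of $\Lambda$, so that $\prod|e_i|\le C\det\Lambda$ by Hermite's inequality. The dual basis then satisfies $|e_i^*|\le C/|e_i|\le C$. Each $e_i$ is primitive in $\Z^h$. For $T=\T^h$ we take the standard basis.

\begin{proof}[Proof of Lemma \ref{errors}]
There are more than $m$ frequencies $\sum n_ie_i^*$ with integers $0\le n_i\le m^{1/j}$. So some nonzero trigonometric polynomial $q$ on $T$ with these frequencies vanishes at the $m$ bad points. If $p\not\equiv0$, then $p|q|^2$ is nonzero and has the required weak signs and bandwidth. If $p\equiv0$, all points are bad and $|q|^2$ serves.
\end{proof}

\begin{proof}[Proof of Theorem \ref{crossing}]
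We may assume that $u_0$ is not constant, so that $K,P\ge2$. Identify $T$ with $\T^j$ through $\theta\mapsto a+\sum\theta_ie_i$. Let $P_i$ be the number of $x\in T\cap G$ with $u_0(x+e_i/N)\ne u_0(x)$. Then $P_i\le N^{j-1}K|e_i|$.

For real $n\ge1$, the Jackson kernel provides an even trigonometric polynomial of degree at most $n$ that is a probability density on $[-\frac12,\frac12]$ with first absolute moment at most $C/n$ \cite[Chapter 7]{DL}. Let $t\ge1$. Extend $\sigma$ to $\T^j$ by its value at the nearest grid point, and convolve in the variable $\theta_i$ with the kernel for $n=t|e_i|$. The result $p$ has bandwidth at most $\sum_it|e_i||e_i^*|\le Ct$.

At a grid point, $p(x)=\mathbb E\,\sigma(x+\sum Y_ie_i/N)$. Here $Y_i$ is the integer nearest to $N\theta_i$, and $\theta_i$ is distributed according to the $i$th kernel. Since $|Y_i|\le2N|\theta_i|$,
\[
\sum_{x\in T\cap G}|p(x)-\sigma(x)|\le2\sum_iP_i\,\mathbb E|Y_i|\le\frac{CN}{t}\sum_i\frac{P_i}{|e_i|}.
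\]
Each point with $\sigma p\le0$ contributes at least $1$ to the left side. By Lemma \ref{errors},
\[
w_T\le Ct+C\Big(\frac Nt\sum_i\frac{P_i}{|e_i|}\Big)^{1/j}.
\]
The choice $t=(KN^j)^{1/(j+1)}$ gives the bound on $w_T$. As $K\le N$, the quantity $N(K/N)^{1/(j+1)}$ is nondecreasing in $j$ and at least $K$. So Theorem \ref{main} gives \eqref{Kbound}. For $h=2$ and $T=\T^2$, the choice $t=(NP)^{1/3}$ gives $W\le C(NP)^{1/3}$, and \eqref{Pbound} follows.
\end{proof}

\subsection{Convex shapes}

\begin{proof}[Proof of Theorem \ref{convex}]
Since $d(u_0)\le CN$ always holds, we may assume that $N$ is large. Cut the set by $2^h$ half-open cubes of side $\frac12$, and replace each piece by the convex hull of its grid points. By subadditivity, it suffices to treat a nonempty compact convex set $\Omega\subset x_0+[-\frac14,\frac14]^h$.

A segment of length $|e|$ meets at most $C|e|$ integer translates of $\Omega$, each in an interval. Hence $K\le C$, and Theorem \ref{crossing} gives $w_T\le CN^{1-1/h}$ for $1\le\dim T\le h-1$. By Theorem \ref{main} and Lemma \ref{errors}, it remains to find a real $p$ on $\T^h$, of bandwidth at most $C\sqrt N$, with $\sigma p>0$ at all but $CN^{h-1}$ grid points. Put $t=\sqrt N$.

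\emph{Step 1: reduction to convex Lipschitz graphs.} For a convex set $D$ and a vector $e$,
\[
\one_D=\one_{D+\R_+e}+\one_{D-\R_+e}-\one_{D+\R e}.
\]
Apply this in each coordinate direction. We obtain the $3^h$ closed convex sets $\Omega+H_1\times\dots\times H_h$ with $H_i\in\{\R_+,-\R_+,\R\}$. One of them is $\R^h$. Call the others $D_1,\dots,D_\mu$, where $\mu=3^h-1$. A point lies in $\Omega$ exactly when it lies in an even number of the $D_\alpha$.

For each $\alpha$, choose $\nu_\alpha\in\{\pm1\}^h$ in the corresponding cone $H_1\times\dots\times H_h$, and put
\[
F_\alpha(x)=\min\{r\in\R:x+r\nu_\alpha\in D_\alpha\}.
\]
The set $D_\alpha$ is stable under adding the orthant containing $\nu_\alpha$, and some $H_i$ is a half-line. It follows that $F_\alpha$ is finite, convex and $1$-Lipschitz for the maximum norm, with
\[
D_\alpha=\{F_\alpha\le0\},\qquad F_\alpha(x+r\nu_\alpha)=F_\alpha(x)-r,\qquad |F_\alpha(x_0)|\le\tfrac14 .
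\]

\emph{Step 2: smoothing.} Fix an even Schwartz probability density $\phi$ with spectrum in the unit ball, and let $\phi_t(x)=t^h\phi(tx)$. Put
\[
F_\alpha^*=F_\alpha*\phi_t,\qquad \Delta_\alpha=F_\alpha^*-F_\alpha .
\]
By Jensen's inequality $\Delta_\alpha\ge0$. Moreover $\Delta_\alpha$ is $2$-Lipschitz and constant in the direction $\nu_\alpha$.

Take a fixed smooth compactly supported $\beta\ge0$ equal to $1$ on $x_0+[-3,3]^h$. Since $\phi$ is even, Taylor's formula gives $|\beta*\phi_t-\beta|\le Ct^{-2}(1+|x-x_0|)^{-h-2}$. Therefore
\begin{equation}\label{Lone}
\int\beta\Delta_\alpha=\int F_\alpha\,(\beta*\phi_t-\beta)\le Ct^{-2}=C/N .
\end{equation}

Call a point of $\frac1N\Z^h\cap(x_0+[-1,1]^h)$ \emph{exceptional} if $|F_\alpha|\le\Delta_\alpha+1/N$ there for some $\alpha$. Fix $\alpha$. The grid points of this cube lie on at most $CN^{h-1}$ lines of direction $\nu_\alpha$. Along such a line, $\Delta_\alpha$ is constant and $F_\alpha$ changes by $1/N$ between consecutive grid points. So the line has at most $2N\Delta_\alpha+3$ points that are exceptional for $\alpha$. It also has at least $N$ grid points in $x_0+[-2,2]^h$. The total number is thus at most
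\[
CN^{h-1}+2\sum_{x\in\frac1N\Z^h\cap(x_0+[-2,2]^h)}\Delta_\alpha(x)
\le CN^{h-1}+2N^h\int\beta\Delta_\alpha\le CN^{h-1},
\]
by the Lipschitz bound and \eqref{Lone}.

At any other grid point of $x_0+[-1,1]^h$, each $F^*_\alpha$ has the sign of $F_\alpha$ and $|F_\alpha^*|\ge1/N$. At such a point, $\Pi=\prod_\alpha F_\alpha^*$ is at least $N^{-\mu}$ if the point is in $\Omega$, and at most $-N^{-\mu}$ otherwise. Also $|\Pi(x)|\le C(1+|x-x_0|)^\mu$, and the spectrum of $\Pi$ lies in the ball of radius $\mu t$.

\emph{Step 3: periodization.} Fix a smooth $\chi\ge0$, equal to $1$ on $x_0+[-\frac12,\frac12]^h$ and supported in $x_0+(-\frac34,\frac34)^h$. It vanishes on $\Omega+n$ for every nonzero $n\in\Z^h$. Let
\[
f(x)=\sum_{n\in\Z^h}(\chi\Pi)(x+n),
\]
and suppose that $x\in G$ has no exceptional representative. If $u_0(x)=1$, the sum has a single nonzero term, which is at least $N^{-\mu}$. If $u_0(x)=0$, all terms are nonpositive and one is at most $-N^{-\mu}$. So $\sigma f\ge N^{-\mu}$ at all but $CN^{h-1}$ grid points.

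Define $\chi_t$ by $\hat\chi_t(\xi)=\hat\chi(\xi)\psi(\xi/t)$, where $\psi$ is smooth, real, even, supported in the unit ball and equal to $1$ near $0$. As $\hat\chi$ is a Schwartz function,
\[
|\chi-\chi_t|\le Ct^{-2\mu-1}(1+|x-x_0|)^{-\mu-h-1}.
\]
The Fourier coefficients of $p(x)=\sum_n(\chi_t\Pi)(x+n)$ are the values $\widehat{\chi_t\Pi}(k)$, which vanish for $|k|>(\mu+1)t$. Finally $|p-f|\le Ct^{-2\mu-1}<N^{-\mu}$ for large $N$. Thus $p$ has the required properties.
\end{proof}

\subsection{Lower bounds}

Both examples come from one construction. We prescribe random values on thin cells along curved hypersurfaces, with each cell just large enough to contain a grid point with fair probability.

Let $h\ge2$. On $(0,\frac12)^h$ put
\[
y_n=\tan\pi x_n,\qquad y'=(y_1,\dots,y_{h-1}),\qquad s(x)=\sum_{n=1}^hy_n,\qquad\Phi(x)=(y',s).
\]
Let $U$ be the cube on which $1\le y_n\le h+2$ for all $n$. On $U$ the map $\Phi$ is bi-Lipschitz, the first partial derivatives of $s$ are $\asymp1$, and the Hessian of $s$ is at least $c$ times the identity. The image $\Phi(U)$ contains $[1,2]^{h-1}\times[2h,2h+1]$.

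Let $M\le N$ be a positive integer and $\delta=M^{h-1}/N^h\le1/M$. Divide $[1,2]^{h-1}$ into $M^{h-1}$ cubes of side $1/M$, and let $R_i$ be the concentric closed cubes of side $1/(2M)$. Let $I_1,\dots,I_M\subset[2h,2h+1]$ be closed intervals of length $\delta$ with disjoint interiors, and let $I$ be their union. The $M^h$ \emph{cells} $B_{ij}=\Phi^{-1}(R_i\times I_j)$ have volume $\asymp N^{-h}$ and diameter at most $C/M$.

\begin{auxlemma}\label{cells}
If $M$ is large enough in terms of $h$, there are a shift $\theta\in[0,1/N)^h$ and bits $\varepsilon_i\in\{0,1\}$ with the following property. Every binary $u_0$ that equals $\varepsilon_i$ on $G\cap(\theta+B_{ij})$ for all $i,j$ has $d(u_0)\ge cM$.
\end{auxlemma}

\begin{proof}
\emph{Step 1: many cells contain a grid point.} Take $\theta$ uniformly at random, and let $X_{ij}$ be the number of grid points in $\theta+B_{ij}$. Then $\sum\mathbb EX_{ij}\asymp M^h$, and
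\begin{equation}\label{second}
\sum_{i,j}\mathbb EX_{ij}^2=N^h\sum_{z\in\frac1N\Z^h}\sum_{i,j}\operatorname{vol}\big(B_{ij}\cap(B_{ij}-z)\big).
\end{equation}
Only $|z|\le C/M$ contribute. For $z\ne0$, the inner sum is at most the volume of
\[
E_z=\{x\in U:\ s(x)\in I,\ |s(x+z)-s(x)|\le\delta\}.
\]
We claim that $\operatorname{vol}E_z\le CM\delta^2/|z|$. With $\tau_n=\tan\pi z_n$,
\[
s(x+z)-s(x)=\sum_ng_n(y_n),\qquad g_n(y)=\frac{\tau_n(1+y^2)}{1-\tau_ny}.
\]
For large $M$, both $g_n$ and $g_n'$ have the sign of $z_n$ and size $\asymp|z_n|$ on $[1,h+2]$. Let $z_\alpha$ be a coordinate of largest modulus.

Suppose first that $z_\alpha z_\beta\le0$ for some $\beta$. Increase $y_\alpha$ and decrease $y_\beta$ at unit speed. This preserves $s$, and $\sum g_n$ changes monotonically at a rate of at least $c|z|$. On each such line in the $y$ coordinates, $E_z$ therefore has length at most $C\delta/|z|$. Since $I$ has length $M\delta$, Fubini's theorem gives the claim.

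Otherwise all $z_n$ have the same sign, and $|\sum g_n|\ge c|z|$. Then $E_z$ is empty unless $|z|\le C\delta$, and in that case the claim follows from $\operatorname{vol}E_z\le CM\delta$.

As $h\ge2$, the sum of $1/|z|$ over $z\in\frac1N\Z^h$ with $0<|z|\le C/M$ is at most $CN(N/M)^{h-1}=C/\delta$. So \eqref{second} is at most $CM^h+CN^hM\delta\le CM^h$. By the Cauchy--Schwarz inequality,
\[
\sum_{i,j}\mathbb P(X_{ij}>0)\ge\frac{(\sum\mathbb EX_{ij})^2}{\sum\mathbb EX_{ij}^2}\ge cM^h .
\]
Fix $\theta$ for which at least $cM^h$ cells are occupied.

\emph{Step 2: choice of the bits.} The boxes $R_i\times I_j$ form $M^{h-1}$ rows parallel to the $y_1$ axis. In each row, pair every occupied box with the next occupied one, if there is one. This gives at least $cM^h-M^{h-1}$ pairs. The two boxes of a pair have different indices $i$, so independent fair bits disagree on it with probability $\frac12$. For large $M$ we can therefore fix bits that disagree on at least $cM^h$ pairs.

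\emph{Step 3: counting zeros.} Let $p$ be a certificate for $u_0$ of bandwidth at most $d=d(u_0)$. Since $u_0$ is not constant, $d\ge1$, and we may assume $d\le M$. As $e^{2\pi ix_n}=(1+iy_n)/(1-iy_n)$, we can write
\[
p(\theta+x)\prod_n(1+y_n^2)^{\lfloor d\rfloor}=f(\Phi(x))
\]
with a real polynomial $f$ of degree at most $2hd$. Add a small constant to $f$, so that it keeps its signs at the points coming from $G$ and is nonzero at all vertices of the boxes.

We count the boxes in which $f$ has a zero by a standard argument, compare \cite{Wongkew}. In such a box, take a closed face of least dimension $r$ that meets $Z(f)$; this may be the box itself. Then $r\ge1$, and the boundary of the face misses $Z(f)$. So its relative interior contains a whole connected component of the zero set of $f$ in the affine $r$-plane spanned by the face.

There are at most $CM^{h-r}$ such planes. In each of them the zero set has at most $Cd^r$ components, by Milnor's bound $D(2D-1)^{r-1}$ for degree $D$ \cite{Milnor}. Distinct $r$-faces in one plane have disjoint relative interiors, and a face belongs to at most two boxes. Hence at most
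\[
C\sum_{r=1}^hd^rM^{h-r}\le CdM^{h-1}
\]
boxes contain a zero. Each of them belongs to at most two pairs.

For every remaining pair with different bits, $f$ has opposite constant signs on the two boxes. It thus has a zero between them on the center line of their row. These zeros are distinct, so a row has at most $2hd$ such pairs. Altogether $cM^h\le CdM^{h-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
1) Here $4\ell\le M\le N$ and $\delta\le\ell/M^2$. Arrange the $I_j$ in $\ell$ blocks, each made of at most $\lceil M/\ell\rceil$ adjacent intervals, starting at the points $2h+n/\ell$ for $0\le n<\ell$. Each block has length at most $2/M\le1/(2\ell)$. With $\theta$ and $\varepsilon_i$ from Lemma \ref{cells}, put
\[
\Sigma=\bigcup_{i:\,\varepsilon_i=1}\ \bigcup_jB_{ij},
\]
and let $u_0$ be the indicator of $\theta+\Sigma$. Then $d(u_0)\ge cM$.

Consider a segment in $U$, parametrized by arc length, and let $s_0$ be the minimum of $s$ on it. Since $s''\ge c$, the segment splits into at most two parts on which $s$ is monotone and $|s'|\ge c\sqrt{s-s_0}$. So the set where $s\in I$ consists of at most $2\ell$ intervals, of total length at most
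\[
C\int_{I\cap(s_0,\infty)}\frac{dr}{\sqrt{r-s_0}}
\le\frac C{\sqrt M}+\frac CM\sum_{n=1}^{\ell}\sqrt{\frac\ell n}
\le C\Big(\frac1{\sqrt M}+\frac\ell M\Big).
\]
The sets $\{x\in U:y'\in R_i\}$ are convex, and an interval of length $\lambda$ meets at most $C(1+M\lambda)$ of them. Therefore the segment meets $\Sigma$ in at most $C(\ell+\sqrt M)$ intervals. A closed line of direction $e$ meets $\theta+U$ in at most $C|e|$ segments, so $K\le C(\ell+\sqrt M)$.

On a segment parallel to an axis we have $|s'|\ge c$. The total length is then at most $C\ell/M$, and there are at most $C\ell$ jumps. This gives $P\le C\ell N^{h-1}$.

2) Let $M=\lfloor\gamma N^{h/(h+2)}\rfloor$ for a small constant $\gamma=\gamma(h)>0$, and let the $I_j$ fill $[2h,2h+M\delta]$. Take $\theta$ and $\varepsilon_i$ from Lemma \ref{cells}. Choose smooth functions $\beta_i$ equal to $1$ on $R_i$ and supported inside the concentric cube of side $1/M$, with derivatives of order $r\le2$ bounded by $CM^r$. On $U$ define
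\[
F(x)=s(x)-2M\delta\sum_i(2\varepsilon_i-1)\beta_i(y').
\]
The Hessian of the subtracted term has norm at most $CM^3\delta\le C\gamma^{h+2}$. So $F$ is convex for small $\gamma$, and $\Omega=\{x\in U:F(x)\le2h\}$ is a convex set.

On $B_{ij}$ we have $F=s-2M\delta<2h$ if $\varepsilon_i=1$, and $F=s+2M\delta>2h$ if $\varepsilon_i=0$. By Lemma \ref{cells}, the indicator of $\theta+\Omega\subset[0,1)^h$ has $d(u_0)\ge cM\ge cN^{h/(h+2)}$.
\end{proof}

\end{document}
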